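\documentclass[aps,prx,onecolumn,nofootinbib]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\End}{\operatorname{End}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\half}{\tfrac12}
\newcommand{\VL}{\mathcal{V}_{\mathrm{Low}}}
\newcommand{\VM}{\mathcal{V}_{\mathrm{match}}}
\newcommand{\ev}[2]{\langle #1|#2|#1\rangle}

\begin{document}

\title{Gaussian Clifford shadows of fermions already scale with particle number}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study $n$-mode fermion states with a known number $\eta$ of particles, measured in uniformly random pairings of the Majorana operators. The standard estimators for these Gaussian Clifford shadows have a cost of order $n^k$ for the $k$-body reduced density matrix ($k$-RDM), and Low introduced Haar random number-conserving bases to replace $n$ by $\eta$. We prove that a change of post-processing is enough. For all $1\le k\le\eta\le n$, the Clifford data give an unbiased estimator of each $k$-RDM entry in the mode basis with variance at most $4k\binom{\eta}{k}$, on every $\eta$-particle state. For fixed $k$, $\eta\to\infty$ and any $n\ge2\eta$, the best unbiased estimators have an entry-averaged variance, on the worst state, that is $4^k/\binom{2k}{k}+o(1)$ times Low's. This ratio is $2$ for $k=1$ and $8/3$ for $k=2$, however dilute the system. We also prove that, for $\eta\le n/2$ and $k\le n/3$, no unbiased scheme with adaptive single-copy measurements improves on Low's average variance by more than a factor $2e\sqrt{k}$.
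\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Energies, forces and correlation functions of a fermion state $\rho$ are computed from the entries
\begin{equation}
\Tr[\rho D^p_q],\qquad D^p_q\doteq a^\dagger_{p_1}\cdots a^\dagger_{p_k}a_{q_k}\cdots a_{q_1},
\end{equation}
of its $k$-RDM, where $p$ and $q$ range over the $k$-subsets of the $n$ modes. Classical shadows \cite{HKP} estimate all of these from one set of randomized measurements. In the protocol of Zhao, Rubin and Miyake \cite{ZRM}, a random Gaussian Clifford circuit is followed by a readout of the occupations. Equivalently \cite{OG,Wan}, one draws a uniformly random perfect matching $M$ of the Majorana operators $\gamma_1,\dots,\gamma_{2n}$ and measures $i\gamma_a\gamma_b$ for every pair $\{a,b\}\in M$. We call $M$ together with its $n$ outcomes a \emph{matching shadow}. The standard estimator of a Majorana monomial of degree $2k$ has second moment $\binom{2n}{2k}/\binom nk=\Theta_k(n^k)$. This agrees with a counting argument: there are $\Theta_k(n^{2k})$ monomials, and only $\mathcal O_k(n^k)$ of them can be measured at once \cite{BBO,ZRM}.

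Most states of interest have a known particle number $\eta$, often far below $n$. To exploit this, Low \cite{Low} replaced the matchings by Haar random single-particle bases. His estimator has a variance, averaged over all $\binom nk^2$ entries, of at most
\begin{equation}\label{eq:low}
\VL\le\binom\eta k\Big(1-\frac{\eta-k}{n}\Big)^k\frac{n+1}{n+1-k}.
\end{equation}
Here $\VL$ denotes the largest value of that average over $\eta$-particle states, which is attained at the maximally mixed one. Koizumi, Wada, Takama and Yoshioka \cite{Koizumi} later bounded the variance of each entry by $(k+1)\eta^k/k!$ for $k\le\min(\eta,n-\eta)$, and proved that $\Omega_k(\eta^k/\epsilon^2)$ single-copy measurements are necessary for small error $\epsilon$ when $n\ge2\eta$. West, Cerezo and Larocca \cite{West} obtained mode-independent bounds for one-body observables and Slater overlaps. All three works compare number-conserving bases with a cost for Gaussian shadows that grows with $n$. Ref.~\cite{Koizumi} asks whether a discrete, efficiently implementable ensemble can remove this growth.

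We show that the original discrete ensemble removes it, although its circuits do not conserve particle number. The symmetry only has to be used in the estimator.

\begin{thm}[Mode-independent variance]\label{thm:main}
Let $1\le k\le\eta\le n$. For all $k$-subsets $p,q$ there is an explicit randomized function $\hat D^p_q$ of one matching shadow, depending on $\eta$, such that every $\eta$-particle state $\rho$ satisfies
\begin{equation}\label{eq:main}
\E[\hat D^p_q]=\Tr[\rho D^p_q],\qquad
\E|\hat D^p_q|^2\le4k\binom\eta k\Big(1-\frac{\eta-k}{n}\Big)^k.
\end{equation}
\end{thm}

Hence $\lceil4k\binom\eta k/\epsilon^2\rceil$ shots estimate every entry to variance $\epsilon^2$. This bound is at most four times that of Ref.~\cite{Koizumi}, and it is smaller when $k^2\gg\eta$. It applies to data that have already been recorded. After $\mathcal O(n)$ preprocessing per shot, each entry costs $\mathcal O(k^2)$ operations, given tables that do not depend on the data.

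The mechanism is visible at $k=1$. The operator $\gamma_a\gamma_b$ is measured directly with probability about $1/2n$. For each $\ell\ll n$, however, it is about equally likely that some product of outcomes measures $\gamma_a\gamma_b$ times the parity of $\ell$ random modes. If $\ell\lesssim n/\eta$, these modes have a good chance of being empty. So the number of informative shots exceeds what the counting argument allows by a factor of order $n/\eta$.

We next determine exactly how much the number-conserving bases gain. Throughout, an estimator is \emph{unbiased} if it is unbiased on every $\eta$-particle state. Let $\VM$ be the infimum, over unbiased estimators from one matching shadow, of the entry-averaged variance on the worst $\eta$-particle state.

\begin{thm}[Sharp constant]\label{thm:sharp}
Fix $k$, and let $\eta\to\infty$ with arbitrary $n=n(\eta)\ge2\eta$. Then
\begin{equation}
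\frac{\VM}{\VL}\longrightarrow\kappa_k\doteq\frac{4^k}{\binom{2k}{k}}.
\end{equation}
Moreover, unbiased estimators that process $N$ matching shadows jointly have average variance at least $(\kappa_k-o(1))\VL/N$ on the maximally mixed $\eta$-particle state, uniformly in $N$.
\end{thm}

We have $\kappa_1=2$, $\kappa_2=8/3$ and $\kappa_k\sim\sqrt{\pi k}$. The apparent advantage of order $(n/\eta)^k$ thus reduces to a constant that does not depend on the filling. The factor $4^k$ reported at half filling in Ref.~\cite{Low} compares an entry $D^p_q$ with a single Majorana monomial, whereas a typical entry is an average of $4^k$ monomials.

Our last result limits what any other single-copy measurement can gain, with explicit dependence on $k$.

\begin{thm}[All single-copy measurements]\label{thm:lower}
Let $1\le k\le\eta\le n/2$. Measure $N$ copies one at a time, with arbitrary and adaptively chosen measurements. On the maximally mixed $\eta$-particle state, any unbiased estimators of the $k$-RDM entries have average variance at least
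\begin{equation}
\frac{n-2k+1}{n-k+1}\cdot\frac{\VL}{e\sqrt k\,N}.
\end{equation}
The first factor is at least $1/2$ when $k\le n/3$.
\end{thm}

The lower bound of Ref.~\cite{Koizumi} allows biased estimators and is not implied by ours. Its dependence on $k$, which comes from the norm estimates of Refs.~\cite{Christiansen,Visconti}, is left there as an open problem.

It is well known that an overcomplete measurement has many unbiased estimators and that the choice among them matters \cite{DP,Innocenti}. Particle number has been used to mitigate noise in Gaussian shadows \cite{ZM} and to design shadows from two-body gates \cite{Hearth}. A readout that does not conserve number has recently been used for overlaps with Slater determinants \cite{Equinox}. Our lower bounds use Fisher information in the manner of Gill and Massar \cite{GM}.

The proofs have four steps. In Section~\ref{sec:strings} we describe the parity strings that a random matching measures. In Section~\ref{sec:estimator} we weight them by Krawtchouk polynomials and prove Theorem~\ref{thm:main}. In Section~\ref{sec:sharp} we choose the strings more carefully and show that the result attains the Cram\'er--Rao bound asymptotically. In Section~\ref{sec:lower} we derive Theorem~\ref{thm:lower} from an inequality for two copies of a state. Section~\ref{sec:conclusion} lists what remains open. Some sums and the Fisher information estimate are deferred to the appendices.

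\subsection{Notation}

Let $\mathcal H=\wedge^\eta\mathbb C^n$ be the $\eta$-particle space, $\Omega=\binom n\eta$ its dimension, $P_\eta$ its projector in Fock space, and $\sigma=P_\eta/\Omega$. Occupation basis states $|x\rangle$ are labelled by subsets $x\subseteq[n]$. We write
\begin{equation}
a_j=\frac{\gamma_{2j-1}+i\gamma_{2j}}2,\qquad \hat n_j=a_j^\dagger a_j,\qquad Z_j=1-2\hat n_j=-i\gamma_{2j-1}\gamma_{2j},
\end{equation}
and $\hat n_T$, $Z_T$ for products over a set $T$ of modes. The norm $\|\cdot\|$ of an operator is its Hilbert--Schmidt norm, $\Var f=\E|f-\E f|^2$, and $(u)_j=u(u+1)\cdots(u+j-1)$. Note that $\kappa_k=k!/(\half)_k$.

Given integers $m,h\ge0$, let $x,x'$ be independent uniform $m$-subsets of a set of size $m+h$. The letter $s$ always denotes the hypergeometric variable $|x\setminus x'|$, taken independent of all other randomness once $m,h$ are given. Its law and the normalized Krawtchouk polynomial are
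\begin{equation}
\Pr[s=i]=\frac{\binom mi\binom hi}{\binom{m+h}{m}},\qquad K_{m,h}(|T|)\doteq\E_x(-1)^{|x\cap T|}.
\end{equation}
Suppose $T$ contains each element independently with probability $y$. Lemma~\ref{lem:hyper} shows that, for every fixed $m$-subset $x$,
\begin{gather}
\E_T\big[K_{m,h}(|T|)(-1)^{|x\cap T|}\big]=\E_T\big[K_{m,h}(|T|)^2\big]=\E_s(1-2y)^{2s},\label{eq:kraw}\\
\E_s\frac1{(s+1)_j}=\frac{(m+h+1)_j}{(m+1)_j(h+1)_j}.\label{eq:vander}
\end{gather}

\section{Parity strings in a random matching}\label{sec:strings}

Regard each pair $\{a,b\}\in M$ as an edge between the modes that own $\gamma_a$ and $\gamma_b$. Every mode has degree two, so $M$ is a disjoint union of cycles, with loops and double edges allowed.

Mark a nonempty set $R$ of modes and cut the cycles at the marked modes. This leaves some cycles that avoid $R$, together with $|R|$ \emph{arcs}. Each arc joins two Majoranas of marked modes through a possibly empty \emph{interior} of unmarked modes. The arcs define a perfect matching $M_R$ of the Majoranas of $R$.

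Multiply the measured operators along an arc with ends $a,b$ and interior $T$. Both Majoranas of every interior mode occur, so the product is $\gamma_a\gamma_bZ_T$ up to a known phase. Likewise, the product around a cycle $C$ is $\pm Z_C$. A matching shadow therefore contains a measured value of each of these operators.

The interiors have a simple law once we introduce auxiliary weights. Let $\ell_1,\dots,\ell_{|R|}$ be their sizes, and let $\ell_0$ be the number of modes on cycles that avoid $R$. In post-processing, and independently of the outcomes given $M$, draw
\begin{equation}\label{eq:weights}
w=(w_0,w_1,\dots,w_{|R|})\sim\mathrm{Dirichlet}(\ell_0+\half,\ \ell_1+1,\dots,\ell_{|R|}+1).
\end{equation}

\begin{lem}[Law of the arcs]\label{lem:arcs}
The matching $M_R$ is uniform. Given $M_R$, the vector $w$ has law $\mathrm{Dirichlet}(\half,1,\dots,1)$. Given $M_R$ and $w$, each unmarked mode independently lies on arc $i$ with probability $w_i$, and on no arc with probability $w_0$.
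\end{lem}

\begin{proof}
Delete a mode from a matching by joining its two edges, or by removing its loop. A matching on $b$ modes has exactly $2b+1$ preimages under this operation: the new mode forms a loop, or it is inserted into one of the $b$ edges in one of two orientations. So a uniform $M$ is obtained from a uniform $M_R$ by inserting the unmarked modes one at a time, choosing uniformly among these moves.

An arc with current interior size $\ell_i$ offers $2(\ell_i+1)$ moves, and $2(\ell_0+\half)$ moves avoid all arcs. This is a P\'olya urn with initial weights $(\half,1,\dots,1)$. Its draws are independent and identically distributed given a Dirichlet vector with those parameters, and \eqref{eq:weights} is the conditional law of that vector given the draws \cite{Pitman}.
\end{proof}

The same construction shows that $2^{b-1}(b-1)!$ of the $2^b(\half)_b$ matchings on $b$ modes form a single cycle.

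\section{Efficient estimation from matching shadows}\label{sec:estimator}

Let $p\ne q$. Put $z=p\cap q$, $p'=p\setminus z$, $q'=q\setminus z$ and $r=|p'|\ge1$. Then $D^p_q=\pm D^{p'}_{q'}\hat n_z$ with a known sign, so it suffices to estimate $D^{p'}_{q'}\hat n_z$. Set
\begin{equation}
R=p'\cup q',\qquad F=[n]\setminus(p\cup q),\qquad m=\eta-k,\qquad h=n-\eta-r,
\end{equation}
so that $|F|=m+h$. If $h<0$, the operator vanishes on $\mathcal H$ and we output zero. Assume $h\ge0$. Expanding in Majoranas gives
\begin{equation}\label{eq:expand}
D^{p'}_{q'}=4^{-r}\sum_SX_S.
\end{equation}
Here $S$ runs over the $4^r$ choices of one Majorana from each marked mode, and $X_S$ is their product times a phase.

Call $M_R$ \emph{even} if each of its cycles has an even number of modes. The arcs of such a cycle fall into two alternating classes, and each class touches every marked mode of the cycle exactly once. A \emph{selection rule} either abstains or selects one class from every cycle of $M_R$. It must abstain if $M_R$ is not even. It may use independent coins and the weighted multigraph that the arcs form on $R$. It may not look at the interiors, or at which Majorana of a mode an arc ends on.

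When a selection is made, let $S$ be the set of ends of the selected arcs, $T$ the union of their interiors, and $y$ their total weight. The shot determines the value $\xi$ of $X_SZ_T$, and $|\xi|=1$. Define
\begin{equation}\label{eq:chi}
v=4y(1-y),\qquad\chi=\prod_{i\in z}\big[(-1)^{\one[i\in T]}-(1-2y)\big].
\end{equation}

\begin{lem}[String estimator]\label{lem:string}
For any selection rule that selects with positive probability, let
\begin{equation}\label{eq:estimator}
f=\frac{\one_{\mathrm{sel}}\;\xi\,\chi\,K_{m,h}(|T\cap F|)}{I},\qquad
I=\E\big[\one_{\mathrm{sel}}\,v^{k-r}(1-2y)^{2s}\big].
\end{equation}
On every $\eta$-particle state, $\E f=\Tr[\rho D^{p'}_{q'}\hat n_z]$ and $\E|f|^2=1/I$.
\end{lem}

\begin{proof}
Given $M$, $w$ and the selection, the mean of $\xi$ is $\Tr[\rho X_SZ_T]$. Exchange the two Majoranas of one marked mode, carrying the weights and the selection along with the arcs. This preserves the joint law and leaves $T$ and $y$ unchanged, but it replaces one element of $S$ by its partner. Hence $S$ is uniform given $T$, $y$ and the event of selection. By \eqref{eq:expand},
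\begin{equation}
\E f=\Tr[\rho D^{p'}_{q'}G],\qquad G=I^{-1}\,\E\big[\one_{\mathrm{sel}}\,\chi\,K_{m,h}(|T\cap F|)\,Z_T\big].
\end{equation}

The operator $G$ is diagonal. Since $D^{p'}_{q'}$ annihilates all other basis states of $\mathcal H$, we only need its eigenvalue on an $\eta$-subset $x$ that contains $q'$ and avoids $p'$. Such an $x$ has $\eta-r$ elements in $z\cup F$.

By Lemma~\ref{lem:arcs}, given the weights and the selection, the modes of $z\cup F$ lie in $T$ independently with probability $y$. In the expectation of $\chi(-1)^{|x\cap T|}K_{m,h}$, a mode $i\in z$ therefore contributes a factor $0$ if $i\notin x$, and a factor $1-(1-2y)^2=v$ if $i\in x$. So the eigenvalue vanishes unless $z\subseteq x$. If $z\subseteq x$, then $|x\cap F|=m$, and \eqref{eq:kraw} shows that the eigenvalue is $I/I=1$. Thus $D^{p'}_{q'}G=D^{p'}_{q'}\hat n_z$ on $\mathcal H$.

Finally, $|f|$ does not depend on the outcomes. Each factor of $\chi$ has conditional second moment $v$, so \eqref{eq:kraw} gives $\E|f|^2=I/I^2$.
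\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We use the parameters $m,h$ above, with $r=0$ when $p=q$. Both cases are controlled by the beta integral
\begin{equation}
J\doteq\int_0^1v^{k-1}\,\E_s(1-2y)^{2s}\,dy=\frac{(k-1)!}2\,\E_s\frac1{(s+\half)_k}.
\end{equation}
Use $(s+\half)_k\le(s+1)_k$, then \eqref{eq:vander} and $(m+1)_k=k!\binom\eta k$. Since $m+h+k\le n$, this gives
\begin{equation}\label{eq:J}
\frac2J\le4k\binom\eta k\prod_{i=1}^k\Big(1-\frac m{m+h+i}\Big)\le4k\binom\eta k\Big(1-\frac{\eta-k}n\Big)^k.
\end{equation}
It remains to give unbiased estimators with second moment at most $2/J$.

Suppose first that $p\ne q$. Abstain unless $M_R$ is a single cycle, and in that case select one of its two classes by a fair coin. A selection is made with probability $(2r-1)!/[2(\half)_{2r}]$, and then $y\sim\mathrm{Beta}(r,r+\half)$ by Lemma~\ref{lem:arcs}. By the duplication formula for the gamma function, the product of this probability and this density is
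\begin{equation}
\frac{\sqrt\pi\,\Gamma(2r)}{2\Gamma(r)\Gamma(r+\half)}\,y^{r-1}(1-y)^{r-1/2}=v^{r-1}\sqrt{1-y}.
\end{equation}
Symmetrizing under $y\mapsto1-y$ and using $\sqrt y+\sqrt{1-y}\ge1$, we find
\begin{equation}
I=\int_0^1\sqrt{1-y}\;v^{k-1}\,\E_s(1-2y)^{2s}\,dy\ge\frac J2.
\end{equation}
Lemma~\ref{lem:string} completes this case.

Suppose now that $p=q$, so that $D^p_p=\hat n_p$. Mark only the mode $p_1$. There is one arc, with interior $T$, and its weight $y$ has density $1/(2\sqrt{1-y})$. Let $\xi$ be the measured value of $-Z_{p_1}Z_T$. Define $\chi$ by \eqref{eq:chi} with $z=p\setminus\{p_1\}$, put $F=[n]\setminus p$, and set
\begin{equation}
\hat D^p_p=\frac{2\sqrt{1-y}\;\xi\,\chi\,K_{m,h}(|T\cap F|)}J.
\end{equation}
The mean is the expectation of a diagonal operator, which we evaluate on an $\eta$-subset $x$. As before, its eigenvalue vanishes unless $z\subseteq x$. If also $p_1\in x$, then $|x\cap F|=m$ and the eigenvalue is $J/J=1$. If $z\subseteq x$ but $p_1\notin x$, then $|x\cap F|=m+1$. By Lemma~\ref{lem:hyper}, the integrand is then $v^{k-1}$ times an odd polynomial in $1-2y$, so the eigenvalue is zero. Hence the estimator is unbiased. Its second moment is
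\begin{equation}
\frac1{J^2}\int_0^12\sqrt{1-y}\;v^{k-1}\,\E_s(1-2y)^{2s}\,dy\le\frac2J.
\end{equation}
\end{proof}

\subsection{Classical and quantum cost}

The values of $K_{m,h}$, $I$ and $J$ depend only on $n,\eta,k,r$ and can be tabulated in advance. For each shot, walk once around every cycle. Record the position and orientation of each mode, and the running product of outcomes and phases. This takes $\mathcal O(n)$ operations. For a given entry, sorting the marked modes by position identifies the arcs. Their lengths are differences of positions, and their measured values are ratios of running products. Reordering the $2r$ Majoranas and locating the modes of $z$ takes $\mathcal O(k^2)$ operations, and \eqref{eq:weights} needs $\mathcal O(k)$ gamma variates.

The measurement is also shallow. In the Jordan--Wigner encoding, permute the modes so that each cycle is an interval, and orient them with phase gates. It then suffices to measure the neighbouring Pauli products $X_jX_{j+1}$ and the total parity in each interval. This is a GHZ-basis measurement, of depth $\mathcal O(\log n)$. With all-to-all connectivity, any permutation of fermion modes has an ancilla-free circuit of depth $\mathcal O(\log^2n)$ \cite[Theorem~2]{routing}, so the whole measurement has depth $\mathcal O(\log^2n)$.

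\section{Optimal error of estimation from matchings}\label{sec:sharp}

Both lower bounds use the following form of the Cram\'er--Rao inequality. Refining a measurement on $\mathcal H$ loses no information. We may therefore write its effects as $\Omega|\psi\rangle\langle\psi|\,\nu(d\psi)$, where $\psi$ is a unit vector and $\nu$ is the law of the outcome on $\sigma$.

\begin{lem}[Cram\'er--Rao bound]\label{lem:CR}
Let $\psi_1,\dots,\psi_N$ be the outcomes of $N$ adaptively chosen single-copy measurements, and let $f$ be an unbiased estimator of $\Tr[\rho O]$ with finite variance. For every traceless operator $Y$ on $\mathcal H$,
\begin{equation}\label{eq:CR}
|\Tr[OY^\dagger]|^2\le\Var_\sigma(f)\;\Omega^2\sum_{i=1}^N\E_\sigma|\ev{\psi_i}{Y}|^2.
\end{equation}
\end{lem}

\begin{proof}
The law of the record on $\rho$, including any private randomness, has density $\prod_i\Omega\ev{\psi_i}{\rho}$ with respect to its law on $\sigma$. Differentiate the unbiasedness condition at $\sigma$ in traceless Hermitian directions, and extend by complex linearity. This gives
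\begin{equation}
\Tr[OY^\dagger]=\E_\sigma\Big[f\sum_i\Omega\ev{\psi_i}{Y^\dagger}\Big].
\end{equation}
Each term $\Omega\ev{\psi_i}{Y^\dagger}$ has conditional mean $\Tr Y^\dagger=0$ given the past. The terms are therefore centred and orthogonal, and the Cauchy--Schwarz inequality gives \eqref{eq:CR}.
\end{proof}

For the rest of this section, $k$ is fixed, $n\ge2\eta\to\infty$, and $\mu\doteq\eta(n-\eta)/n\ge\eta/2$. Consider disjoint $p,q$, so that $R=p\cup q$, $m=\eta-k$ and $h=n-\eta-k$. When $M_R$ is even, index its cycles by $c$. Let $2j_c$ be the number of marked modes on cycle $c$, and $t_c$ the total weight of its arcs. Then $\sum_cj_c=k$. Both halves of the proof lead to the same constant,
\begin{equation}\label{eq:cyclesum}
\E\Big[\one_{\mathrm{even}}\prod_c\frac{(\half)_{j_c}}{t_c^{\,j_c}}\Big]=(\half)_k,
\end{equation}
which is evaluated in Lemma~\ref{lem:cyclesum}.

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
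Low's exact formula \cite[Theorem~1]{Low} is
\begin{equation}
\VL=\binom nk^{-2}\sum_{i=0}^k\binom\eta i\binom{n-\eta}{k-i}\frac{\binom{\eta-i}{k-i}^2\binom{n-\eta+i}{i}^2}{\binom ki^2}-\frac{\binom{n-k}{\eta-k}^2}{\binom n\eta^2\binom nk}.
\end{equation}
The last term is at most one. The $i$th summand is asymptotic to $\binom ki\eta^{2k-i}(n-\eta)^{k+i}/k!^3$, so the binomial theorem gives $\VL\sim\mu^k/k!$. Thus $\kappa_k\VL\sim\mu^k/(\half)_k$.

A fraction at most $k^2/n$ of the pairs $(p,q)$ intersect. By Theorem~\ref{thm:main}, these entries can be estimated with variance $\mathcal O_k(\mu^k)$, which contributes $o(\mu^k)$ to the average. It therefore suffices to prove matching upper and lower bounds $\mu^k/(\half)_k$ for each disjoint pair.

For the upper bound, select whenever $M_R$ is even, and take the lighter class in each cycle. By Lemma~\ref{lem:arcs} and the aggregation property of the Dirichlet law, the fractions of $t_c$ carried by a fixed class of each cycle are independent $\mathrm{Beta}(j_c,j_c)$ variables, independent of $t=(t_c)$. Hence $y=\sum_ct_cu_c\le\half$, where the $u_c$ are independent with densities
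\begin{equation}
\frac{2\Gamma(2j_c)}{\Gamma(j_c)^2}\,[u(1-u)]^{j_c-1},\qquad0<u<\half.
\end{equation}
By Jensen's inequality, $I\ge\E[\one_{\mathrm{even}}(1-2y)^{2\bar s}]$, where $\bar s=\E s=mh/(m+h)\sim\mu$. Substitute $u_c=x_c/\mu$ and apply Fatou's lemma:
\begin{equation}
\liminf\mu^kI\ge\E\Big[\one_{\mathrm{even}}\prod_c\frac{2\Gamma(2j_c)}{\Gamma(j_c)^2}\int_0^\infty x^{j_c-1}e^{-4t_cx}dx\Big].
\end{equation}
Each factor equals $(\half)_{j_c}t_c^{-j_c}$, so the right side is $(\half)_k$ by \eqref{eq:cyclesum}. By Lemma~\ref{lem:string}, the second moment is at most $(1+o(1))\mu^k/(\half)_k$ on every state.

For the lower bound, apply Lemma~\ref{lem:CR} with $O=Y=D^p_qP_\eta$. Let $\varphi$ run over the joint eigenvectors of the operators measured for $M$. On $\sigma$, the outcome $\varphi$ has probability $\ev{\varphi}{P_\eta}/\Omega$ and corresponds to $\psi\propto P_\eta\varphi$. So every unbiased estimator from $N$ shots satisfies
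\begin{equation}\label{eq:fisher}
\Var_\sigma(f)\ge\frac1{N\mathcal F},\qquad
\mathcal F\doteq\frac{\Omega}{\|O\|^4}\,\E_M\sum_{\varphi:\,P_\eta\varphi\ne0}\frac{|\ev{\varphi}{O}|^2}{\ev{\varphi}{P_\eta}}.
\end{equation}
Lemma~\ref{lem:fisher} shows that $\limsup\mu^k\mathcal F\le(\half)_k$, which completes the proof.
\end{proof}

\section{Lower bound for arbitrary measurements}\label{sec:lower}

Let $\eta\le n/2$. By Pieri's rule, for $k\le n/2$ the representation $\End(\wedge^k\mathbb C^n)$ of the unitary group is the direct sum of the inequivalent irreducibles with highest weights $(1^d,0^{n-2d},(-1)^d)$, $0\le d\le k$. Write $\End(\mathcal H)=\bigoplus_{d=0}^\eta V_d$ accordingly. For a unit vector $\psi\in\mathcal H$, let $A_d(\psi)$ be the squared norm of the projection of $|\psi\rangle\langle\psi|$ onto $V_d$. In view of Lemma~\ref{lem:CR}, we need to compare the largest possible $A_d(\psi)$ with its value on the Slater determinants, which are Low's outcomes.

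All Slater determinants share one value $A_d^{\mathrm{Sl}}$. The diagonal operators form the zero-weight space, which has dimension $\binom nk$ in $\End(\wedge^k\mathbb C^n)$. The diagonal operators in $V_d$ therefore have dimension $\binom nd-\binom n{d-1}$. This dimension is the trace of the projector onto $V_d$ restricted to diagonal operators, which is $\sum_xA_d(|x\rangle)$. Hence
\begin{equation}\label{eq:slater}
A_d^{\mathrm{Sl}}=\frac1\Omega\binom nd\frac{n-2d+1}{n-d+1}.
\end{equation}

For general states we rotate two copies into each other. The same rotation underlies Bravyi's characterization of Gaussian states \cite{Bravyi}.

\begin{lem}[Two-copy inequality]\label{lem:twocopy}
For every unit vector $\psi\in\mathcal H$ and every $t\in[0,1]$,
\begin{equation}\label{eq:twocopy}
\sum_{k=0}^\eta t^k(1-t)^{\eta-k}\sum_{|p|=|q|=k}|\ev{\psi}{D^p_q}|^2\le1.
\end{equation}
\end{lem}

\begin{proof}
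View $\psi$ as an antisymmetric tensor, with unit-trace $k$-particle marginal $\rho_k$. The inner sum equals $\binom\eta k^2\Tr\rho_k^2$. Give each particle a label in $\mathbb C^2$, and let $\alpha_\theta=(\cos\theta,\sin\theta)$ and $\beta_\theta=(-\sin\theta,\cos\theta)$. With $\mathcal A$ the antisymmetrizing projector on $2\eta$ particles, set
\begin{equation}
\Phi_\theta=(\psi\otimes\alpha_\theta^{\otimes\eta})\otimes(\psi\otimes\beta_\theta^{\otimes\eta}),\qquad\Psi_\theta=\binom{2\eta}\eta^{1/2}\mathcal A\,\Phi_\theta.
\end{equation}
Then $\langle\Psi_0|\Psi_\theta\rangle=\eta!^{-2}\sum_\pi\operatorname{sgn}(\pi)\langle\Phi_0|\pi|\Phi_\theta\rangle$. Exactly $\eta!^2\binom\eta k^2$ permutations move $k$ particles from the first block to the second. By antisymmetry within the blocks, each contributes the same amount as a product of $k$ transpositions between the blocks, namely
\begin{equation}
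(-1)^k\,\Tr[\rho_k^2]\,(\cos^2\theta)^{\eta-k}(-\sin^2\theta)^k.
\end{equation}
So $\langle\Psi_0|\Psi_\theta\rangle$ is the left side of \eqref{eq:twocopy} with $t=\sin^2\theta$. Taking $\theta=0$ shows that $\Psi_0$ is a unit vector. So is $\Psi_\theta$, which differs from it by a rotation of the labels. Their inner product is thus at most one.
\end{proof}

Define the equivariant map $L_k:\End(\wedge^k\mathbb C^n)\to\End(\mathcal H)$ by $L_k(o)=\sum_{p,q}o_{pq}D^p_q$. By Schur's lemma, $L_kL_k^*$ acts on $V_d$ as a scalar $\lambda_{k,d}\ge0$, which is zero for $d>k$.

\begin{lem}[Weight in one irreducible]\label{lem:weight}
For $1\le d\le\eta\le n/2$ and every unit vector $\psi\in\mathcal H$,
\begin{equation}
A_d(\psi)\le\frac{e\sqrt d}\Omega\binom nd.
\end{equation}
\end{lem}

\begin{proof}
Put $m=\eta-d$, $h=n-\eta-d$ and $B=\binom{m+h}m$. Let $a$ be the first $d$ modes and $b$ the last $d$ modes. Then $X=D^a_b$ is a highest weight vector of $V_d$. On $\mathcal H$ it equals $\sum_x\pm|a\cup x\rangle\langle b\cup x|$, where $x$ runs over the $m$-subsets of the other modes, so $\|X\|^2=B$.

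The inner product of $D^p_q$ with $X$ vanishes unless $p=a\cup z$ and $q=b\cup z$ for a set $z$ of other modes. In that case its modulus is the number of $x\supseteq z$. Summing the squares over $|z|=k-d$ gives
\begin{equation}\label{eq:lambda}
\lambda_{k,d}=\frac1B\sum_{x,x'}\binom{|x\cap x'|}{k-d}=B\,\E_s\binom{m-s}{k-d},
\end{equation}
which is positive for $d\le k\le\eta$. The inner sum in \eqref{eq:twocopy} equals $\sum_{d'}\lambda_{k,d'}A_{d'}(\psi)$. Keep only $d'=d$ and sum over $k$ by the binomial theorem. This yields
\begin{equation}\label{eq:g}
A_d(\psi)\,B\,g(t)\le1,\qquad g(t)\doteq t^d\,\E_s(1-t)^s.
\end{equation}

It remains to bound the maximum of $g$ from below. By a beta integral and \eqref{eq:vander},
\begin{equation}\label{eq:gint}
B\int_0^1g(t)\frac{dt}t=B\,(d-1)!\,\E_s\frac1{(s+1)_d}=\frac{\Omega}{d\binom nd}.
\end{equation}
The generating polynomial of a hypergeometric law has only real zeros \cite{VM}. Here they are negative, since $\Pr[s=0]>0$. So $\phi(t)=\log\E_s(1-t)^s$ is concave on $[0,1]$.

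Let $t_*\in(0,1]$ maximize $g$. Then $\phi'(t_*)\ge-d/t_*$, with equality unless $t_*=1$. In either case, concavity gives $\phi(t)\le\phi(t_*)-d(t/t_*-1)$ on $[0,1]$. Hence
\begin{equation}
\int_0^1g(t)\frac{dt}t\le g(t_*)\int_0^\infty u^{d-1}e^{-d(u-1)}du=g(t_*)\frac{e^d\,d!}{d^{\,d+1}}\le g(t_*)\frac{e\sqrt d}{d},
\end{equation}
by Stirling's bound. Combining this with \eqref{eq:g} and \eqref{eq:gint} proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $f_{pq}$ be the estimators, which we may assume to have finite variance. Then $f_o=\sum_{p,q}o_{pq}f_{pq}$ is unbiased for $L_k(o)$. The total variance $\sum_{p,q}\Var_\sigma f_{pq}$ is the trace of a covariance matrix, so it equals $\sum_o\Var_\sigma f_o$ over any orthonormal basis of $\End(\wedge^k\mathbb C^n)$. Choose the basis so that $L_k(o)=\sqrt{\lambda_{k,d}}\,Y$, where $Y$ runs through orthonormal bases of $V_0,\dots,V_k$.

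For $d\ge1$, Lemma~\ref{lem:CR} gives $\Var_\sigma f_o\ge\lambda_{k,d}/(\Omega^2\tau_Y)$, where $\tau_Y=\sum_i\E_\sigma|\ev{\psi_i}{Y}|^2$. The sum of $\tau_Y$ over the basis of $V_d$ is $\sum_i\E_\sigma A_d(\psi_i)$. The inequality between harmonic and arithmetic means now gives
\begin{equation}\label{eq:total}
\sum_{p,q}\Var_\sigma f_{pq}\ge\sum_{d=1}^k\frac{\lambda_{k,d}\,(\dim V_d)^2}{\Omega^2\sum_{i=1}^N\E_\sigma A_d(\psi_i)}.
\end{equation}

Low's single-shot estimator attains equality in \eqref{eq:total}. Indeed, his measurement channel is a scalar on $V_d$ by Schur's lemma. So $f_o$ is proportional to $\ev{\psi}{Y}$, the number $\tau_Y$ is the same for all unit $Y\in V_d$, and the estimator for $d=0$ is constant. His outcomes are Slater determinants, so
\begin{equation}
\binom nk^2\VL=\sum_{d=1}^k\frac{\lambda_{k,d}\,(\dim V_d)^2}{\Omega^2A_d^{\mathrm{Sl}}}.
\end{equation}
For $d\le k$, Lemma~\ref{lem:weight} and \eqref{eq:slater} give
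\begin{equation}
A_d(\psi)\le e\sqrt k\;\frac{n-k+1}{n-2k+1}\;A_d^{\mathrm{Sl}}.
\end{equation}
Comparing the two sums term by term proves the theorem.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

When the particle number is known, random Majorana matchings estimate each $k$-RDM entry at a cost that is bounded independently of the number of modes. For unbiased estimators at fixed $k$ and large $\eta\le n/2$, Haar random single-particle bases lower the average variance by the factor $4^k/\binom{2k}k$. For $\eta\le n/2$ and $k\le n/3$, any other single-copy measurement can gain at most a further factor $2e\sqrt k$.

Our upper bounds concern individual entries in the mode basis in which the matchings are drawn. We have not bounded their covariances, which would be needed for sharp results on dense Hamiltonians or rotated entries. The estimators also rely on the value of $\eta$. A matching shadow reveals only the parity of the particle number with certainty, so number-conserving bases keep their advantage for error detection.

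Finally, our estimators are not linear in the snapshot $|\varphi\rangle\langle\varphi|$. The matchgate $3$-design property \cite{Wan} therefore does not carry them over to Haar random Gaussian bases. It would be interesting to know whether the constant $4^k/\binom{2k}k$ governs that ensemble as well.

\appendix

\section{Hypergeometric and cycle sums}

\begin{lem}\label{lem:hyper}
Equations \eqref{eq:kraw} and \eqref{eq:vander} hold. If instead $|x|=m+1$, then $\E_T[K_{m,h}(|T|)(-1)^{|x\cap T|}]$ is an odd polynomial in $1-2y$.
\end{lem}

\begin{proof}
For any sets $x,x'$, independence gives $\E_T(-1)^{|x\cap T|+|x'\cap T|}=(1-2y)^{|x\triangle x'|}$. Average over a uniform $m$-subset $x'$. If $|x|=m$, the exponent has the law of $2s$, and averaging over $x$ as well gives the middle expression in \eqref{eq:kraw}. If $|x|=m+1$, the exponent is always odd.

For \eqref{eq:vander}, use $\binom hi/(i+1)_j=\binom{h+j}{h-i}/(h+1)_j$ and Vandermonde's identity:
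\begin{equation}
\E_s\frac1{(s+1)_j}=\frac{\binom{m+h+j}{h}}{(h+1)_j\binom{m+h}{h}}=\frac{(m+h+1)_j}{(m+1)_j(h+1)_j}.
\end{equation}
\end{proof}

\begin{lem}\label{lem:cyclesum}
Equation \eqref{eq:cyclesum} holds.
\end{lem}

\begin{proof}
By the count following Lemma~\ref{lem:arcs}, the cycles of $M_R$ form a given partition of $R$, with block sizes $2j_c$, with probability $(\half)_{2k}^{-1}\prod_c[(2j_c-1)!/2]$. Given $M_R$, the vector $(w_0,t_1,t_2,\dots)$ has law $\mathrm{Dirichlet}(\half,2j_1,2j_2,\dots)$. Hence
\begin{equation}
\E\Big[\prod_ct_c^{-j_c}\Bigm|M_R\Big]=\frac{(\half)_{2k}}{(\half)_k}\prod_c\frac{(j_c-1)!}{(2j_c-1)!}.
\end{equation}
So the left side of \eqref{eq:cyclesum} is $1/(\half)_k$ times the sum of $\prod_c[(j_c-1)!\,(\half)_{j_c}/2]$ over the partitions of $R$ into even blocks. Since $(\half)_j=(2j)!/(4^jj!)$, the exponential formula evaluates this sum as
\begin{equation}
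(2k)!\,[u^{2k}]\exp\Big(\frac12\sum_{j\ge1}\frac{(u^2/4)^j}j\Big)=(2k)!\,[u^{2k}]\Big(1-\frac{u^2}4\Big)^{-1/2}=(\half)_k^2,
\end{equation}
where $[u^{2k}]$ extracts a coefficient.
\end{proof}

\section{Fisher information of a random matching}

\begin{lem}\label{lem:fisher}
For fixed $k$, disjoint $p,q$, and $n\ge2\eta\to\infty$, the quantity in \eqref{eq:fisher} satisfies $\limsup\mu^k\mathcal F\le(\half)_k$.
\end{lem}

\begin{proof}
We first reduce $\mathcal F$ to a classical expression in the parities of the cycles. We then refine parities to particle counts and take the limit. Constants $C$ depend only on $k$.

\emph{Parities.} Fix $M$, and suppose it has $L$ cycles in total. Each outcome $\varphi$ has a definite parity on every cycle, and each parity vector $\pi$ belongs to $2^{n-L}$ outcomes. If a set $U$ of modes is not a union of cycles, then $Z_U$ anticommutes with some measured operator, so $\ev{\varphi}{Z_U}=0$. Expanding $|x\rangle\langle x|=2^{-n}\sum_U(-1)^{|x\cap U|}Z_U$ shows that $|\langle x|\varphi\rangle|^2$ equals $2^{L-n}$ if $x$ has parities $\pi$, and zero otherwise. Hence
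\begin{equation}
\ev{\varphi}{P_\eta}=2^{L-n}\,\Omega\,P(\pi),
\end{equation}
where $P(\pi)$ is the probability that a uniform $\eta$-subset of $[n]$ has parities $\pi$.

If $M_R$ is not even, then $O$ anticommutes with the parity of some cycle, and $\ev{\varphi}{O}=0$. Otherwise fix one class in each cycle, as a function of $M_R$, and define $S,T$ as in Section~\ref{sec:estimator}. Let $\Pi$ project onto the states $|q\cup x\rangle$, where $x$ is an $m$-subset of $F$. On these states $X_S$ acts as $D^p_q$, so $O=X_S\Pi=(X_SZ_T)(Z_T\Pi)$ and $\|O\|^2=\binom{m+h}m$. Since $\varphi$ is an eigenvector of the unitary $X_SZ_T$,
\begin{equation}
|\ev{\varphi}{O}|=2^{L-n}\|O\|^2|A(\pi)|,\qquad A(\pi)\doteq\E_x\big[(-1)^{|x\cap T|}\,\one[q\cup x\text{ has parities }\pi]\big],
\end{equation}
with $x$ uniform. Substituting into \eqref{eq:fisher} gives
\begin{equation}\label{eq:parities}
\mathcal F=\E_M\Big[\one_{\mathrm{even}}\sum_{\pi:\,P(\pi)>0}\frac{A(\pi)^2}{P(\pi)}\Big].
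\end{equation}

\emph{Counts.} For the cycles $c$ that meet $R$, we choose integers $\delta_c\in[0,2j_c]$ with $\delta_c\equiv|q\cap c|\pmod2$ and $\sum_c\delta_c=k$. Take $\delta_c=j_c$ whenever this has the right parity. The remaining cycles are even in number, because $\sum_cj_c=\sum_c|q\cap c|$. Take $\delta_c=j_c+1$ on the half of them with the largest weights $t_c$, and $\delta_c=j_c-1$ on the other half. Extend the vector $\vec\delta$ by zero to cycles that avoid $R$.

Let $\vec m$ list the numbers of elements of $x$ on all cycles, and let $Q(\vec m)$ be its law. On a cycle $c$ that meets $R$, write $m_c$ and $h_c$ for the numbers of unmarked modes inside and outside $x$. All products below run over these cycles. Given $\vec m$, the set $x$ is independently uniform on each cycle, so the conditional mean of $(-1)^{|x\cap T|}$ is
\begin{equation}
b(\vec m)=\prod_cK_{m_c,h_c}(|T\cap c|).
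\end{equation}
Thus $A(\pi)=\sum Q(\vec m)b(\vec m)$, where the sum is over those $\vec m$ for which $\vec m+\vec\delta$ has parities $\pi$. Write $P$ also for the law of the counts of a uniform $\eta$-subset of $[n]$. Then $P(\pi)\ge\sum P(\vec m+\vec\delta)$ over the same range. Apply the Cauchy--Schwarz inequality in \eqref{eq:parities}, and average over the weights:
\begin{equation}
\mathcal F\le\E[\one_{\mathrm{even}}\,b^2\Lambda],\qquad
\Lambda\doteq\frac{Q(\vec m)}{P(\vec m+\vec\delta)}=\frac{(m+h+1)_{2k}}{(m+1)_k(h+1)_k}\prod_c\frac{(m_c+1)_{\delta_c}(h_c+1)_{2j_c-\delta_c}}{(m_c+h_c+1)_{2j_c}}.
\end{equation}

Now condition on $M_R$, on $t$, on $x$, and on which unmarked modes lie on each cycle that meets $R$. This fixes $\Lambda$. By Lemma~\ref{lem:arcs}, the unmarked modes of $c$ then lie in $T$ independently with a probability $\theta_c\sim\mathrm{Beta}(j_c,j_c)$, independently over $c$. By \eqref{eq:kraw}, the conditional mean of $b^2$ is $\prod_c\beta_c$, where
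\begin{equation}
\beta_c=\E(1-2\theta_c)^{2s}=\E_s\frac{(\half)_{j_c}}{(s+\half)_{j_c}}
\end{equation}
and $s$ has parameters $m_c,h_c$. We have $1/(s+\half)_j\le1/(s+1)_j+C/(s+1)_{j+1}$ for $j\le k$. Also, $(m_c+h_c+i)/[(m_c+i)(h_c+i)]$ decreases in $i\ge1$. Hence \eqref{eq:vander} gives
\begin{equation}
\beta_c\le(\half)_{j_c}\,\omega_c^{\,j_c}(1+C\omega_c),\qquad\omega_c\doteq\frac{m_c+h_c+1}{(m_c+1)(h_c+1)}\le1.
\end{equation}
We conclude that
\begin{equation}
\mu^k\mathcal F\le\E[\one_{\mathrm{even}}W],\qquad W\doteq\mu^k\Lambda\prod_c(\half)_{j_c}\,\omega_c^{\,j_c}(1+C\omega_c).
\end{equation}

\emph{The limit.} Condition only on $M_R$ and $t$, whose joint law does not depend on $n$ or $\eta$. Then $m_c\sim\mathrm{Bin}(m,t_c)$ and $h_c\sim\mathrm{Bin}(h,t_c)$, with $m,h\to\infty$. By the law of large numbers, $\mu\omega_c\to1/t_c$ in probability. Likewise $\Lambda\to1$, because $\sum_c\delta_c=\sum_cj_c=k$. So $W\to\prod_c(\half)_{j_c}t_c^{-j_c}$ in probability.

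To pass to expectations, note that the first factor of $\Lambda$ is at most $C(n/\mu)^k$. Therefore
\begin{equation}
W\le C\prod_c\Big(\frac n{m_c+h_c+1}\Big)^{j_c}\Big(\frac{m_c+1}{h_c+1}\Big)^{\delta_c-j_c}.
\end{equation}
For a binomial variable $X$, the Chernoff bounds show that each fixed positive or negative moment of $(X+1)/(\E X+1)$ is bounded uniformly in the parameters. H\"older's inequality then gives
\begin{equation}
\E[W^2\mid M_R,t]^{1/2}\le C\prod_ct_c^{-j_c}\Big(\frac{mt_c+1}{ht_c+1}\Big)^{\delta_c-j_c}\le C\prod_ct_c^{-j_c}.
\end{equation}
The last step uses $m\le h$, which makes $(mt+1)/(ht+1)$ nonincreasing in $t$. It also uses the fact that the exponents $+1$ were given to heavier cycles than the equally many exponents $-1$.

This bound makes $W$ conditionally uniformly integrable, so $\E[W\mid M_R,t]\to\prod_c(\half)_{j_c}t_c^{-j_c}$. It also dominates these conditional means by a function that is integrable, by Lemma~\ref{lem:cyclesum}. Dominated convergence and \eqref{eq:cyclesum} give $\E[\one_{\mathrm{even}}W]\to(\half)_k$.
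\end{proof}

\end{document}
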